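# Survival Decision-Estimation Coefficients: Removing the 1/ε Gap for PAC, No-Regret, and General Learning Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Decision-Estimation Coefficient (DEC) of Chen, Mei and Bai (2022) bounds the sample complexity of any learning goal from both sides. The two bounds differ by a factor $\log|\mathcal M|/\varepsilon$. Later work removed the factor $1/\varepsilon$ for observed rewards and for metric losses, and showed that pairwise divergences alone cannot always remove it.

We introduce the *survival DEC*, which charges a model only until the realized exploration separates it from a reference. A version with feedback characterizes every PAC and no-regret goal over every finite class, up to factors logarithmic in $|\mathcal M|/\varepsilon$. The version without feedback depends only on losses and Hellinger distances. It always gives an upper bound, which for PAC goals matches or improves the constrained DEC bound, sometimes by a factor $\tilde\Omega(1/\varepsilon)$. We prove a lower bound in the same coefficient for Gaussian feedback, finite feedback and arbitrary classes of tabular MDPs, with a gap polylogarithmic in $1/\varepsilon$.

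## 1 Introduction

A reinforcement learning (RL) agent may be asked to explore without rewards, estimate a model, find an equilibrium, or learn from comparisons. In these tasks it usually cannot observe the quantity by which it is judged. Chen, Mei and Bai (2022) treat all such goals at once by generalizing the DEC of Foster et al. (2021). For a finite model class $\mathcal M$, their main result places the minimax sample complexity, up to logarithms, in the range

$$T^{\rm dec}(3\varepsilon)\ \lesssim\ T^\star(\varepsilon)\ \lesssim\ T^{\rm dec}(\varepsilon/2)\cdot\frac{\log|\mathcal M|}{\varepsilon}.\tag{1}$$

The factor $1/\varepsilon$ leaves even the exponent of the rate undetermined, and they leave open how to close the gap beyond reward-based learning. The constrained DEC (Foster, Golowich and Han, 2023) improves the upper bound for PAC goals, but its matching lower bound relies on observed rewards. For general no-regret goals, all earlier upper bounds known to us use the offset DEC that underlies (1).

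This paper makes the following contributions.

- We define the survival DEC, with and without feedback, and give one algorithm for both versions. The feedback version replaces the gap in (1) by $\log(|\mathcal M|/\varepsilon)\log(1/\varepsilon)$ for every PAC goal, and by $\log^2(|\mathcal M|/\varepsilon)$ for every no-regret goal (Theorem 2, Corollary 3).
- We prove a lower bound in the explicit, feedback-free version under a condition on the observations alone (Theorem 5), and verify the condition for standard models (Section 4). A high-probability counterpart needs no condition (Theorem 6).
- We separate the survival DEC polynomially from the offset and constrained DECs (Section 3.1).
- For PAC goals and no-regret goals with affine losses, we show that no upper bound based on pairwise Hellinger distances improves on the survival DEC by more than logarithmic factors, on any instance (Section 5).

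### 1.1 Related work

**Decision-estimation coefficients.** Foster, Golowich and Han (2023) and Glasgow and Rakhlin (2023) characterize reward-based learning, up to estimation complexity and under growth conditions. Foster, Foster, Golowich and Rakhlin (2023) study hidden rewards, the setting closest to ours. Their bounds have a polynomial gap, and they show that no function of losses and pairwise $f$-divergences is tight for all classes. We go around this obstacle through feedback, a condition on observations, or the high-probability criterion.

Chen et al. (2024) prove quantile lower bounds using simulated "ghost" data. Chen and Rakhlin (2025) obtain matching bounds for metric losses. Xu (2026) gives dynamic-programming bounds that match under calibration and growth conditions.

**Borrowed techniques.** Our estimator is the Tempered Aggregation of Chen, Mei and Bai. We combine it with a metric median (Nemirovsky and Yudin, 1983) and rare updates in the spirit of Abbasi-Yadkori et al. (2011). Certifying or refuting a majority reference goes back to Hegedűs (1995).

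The explore-then-validate structure of our PAC algorithm is due to Foster, Golowich and Han. Without feedback, our PAC upper bound is a short modification of theirs. Our lower bound uses ghost data and the standard Rényi change of measure. Its new step is to repeat each policy a number of times determined by its ghost observation, with weights resembling the sensitivities of Langberg and Schulman (2010).

## 2 Preliminaries

**Decision making with structured observations.** A model $M$ maps each policy $\pi\in\Pi$ to a distribution $M(\pi)$ of observations. The true model $M^\star$ lies in a known class $\mathcal M$ of size $N<\infty$. We take $\Pi$ finite, although no bound depends on its size, and all maps measurable. In round $t$ the learner chooses $p^t\in\Delta(\Pi)$ and sees $\pi^t\sim p^t$ and $o^t\sim M^\star(\pi^t)$. We write $M(p)$ for the law of the pair $(\pi,o)$.

**Learning goals.** A goal assigns to each model a loss $L_M:\mathbb S\to[0,1]$, called $\mathbf{SubOpt}_M$ by Chen, Mei and Bai. Models with different losses may have the same observation laws.

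- For a *PAC goal*, the learner outputs $s\in\mathbb S$ after $T$ rounds, and its risk is $L_{M^\star}(s)$.
- For a *no-regret goal*, $\mathbb S=\Delta(\Pi)$ and the risk is $\frac1T\sum_tL_{M^\star}(p^t)$. The goal is *affine* if every $L_M$ is affine.

Let $\mathfrak R_T$ be the minimax expected risk, and let $T^\star(\varepsilon)=\min\{T\ge1:\mathfrak R_T\le\varepsilon\}$. Only Proposition 7 needs convex losses.

**Divergences.** Let $D_{\rm H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and put

$$h_p(M,M')=D_{\rm H}^2(M(p),M'(p))=\mathbb E_{\pi\sim p}D_{\rm H}^2(M(\pi),M'(\pi))\in[0,2].$$

Chen, Mei and Bai also allow rewards $r\in[0,1]$ specified only through their means. Replacing each by an independent bit of mean $1/4+r/2$ gives a model in our sense. Its $D_{\rm H}^2$ equals their $D_{\rm RL}^2$ up to constants (their Appendices B.3 and E.2). Their lower bound is proved for these same two-point laws.

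### 2.1 Offset and constrained DECs

With the restriction $s=p$ for no-regret goals, the two earlier coefficients are

$$\mathrm{dec}_\gamma=\sup_{\mu\in\Delta(\mathcal M)}\ \inf_{p,s}\ \max_{M}\ \big\{L_M(s)-\gamma\,\mathbb E_{M'\sim\mu}h_p(M,M')\big\},$$

$$\mathrm{dec}^{\rm c}_n=\sup_{\bar M\in\mathrm{co}(\mathcal M)}\ \inf_{p,s}\ \max_M\ L_M(s)\,\mathbf 1\{n\,h_p(M,\bar M)\le1\}.\tag{2}$$

We write $T^{\rm dec}(\varepsilon)$ and $T^{\rm c}(\varepsilon)$ for the least index at which the respective coefficient is at most $\varepsilon$. The upper bound in (1) comes from the risk guarantee $\mathrm{dec}_\gamma+O(\gamma\log(N/\delta)/T)$. For PAC goals, Foster, Golowich and Han give $T^\star(\varepsilon)\lesssim T^{\rm c}(\varepsilon/2)\log(N/\varepsilon)\log(e/\varepsilon)$.

## 3 General learning goals via the survival DEC

A *reference* $\bar M$ is any model, not necessarily in $\mathcal M$. Given $p^1,\dots,p^n$, put $I_t(M)=\sum_{i\le t}h_{p^i}(M,\bar M)$. We say that $M$ *survives* $t$ rounds if $I_t(M)\le1$. Its *survival loss* is

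$$\Gamma_M=L_M(s)\,\mathbf 1\{I_n(M)\le1\}\quad\text{(PAC)},\qquad \Gamma_M=\frac1n\sum_{t=1}^nL_M(p^t)\,\mathbf 1\{I_{t-1}(M)\le1\}\quad\text{(no-regret)}.$$

A *plan* is a random sequence $p^1,\dots,p^n$, drawn jointly with $s$ for PAC goals, without looking at any data.

**Definition 1 (Survival DEC).** The survival DEC and its feedback version are

$$\mathrm{sdec}_n=\sup_{\bar M}\ \inf_{\text{plans}}\ \max_{M\in\mathcal M}\mathbb E[\Gamma_M],\qquad \mathrm{fdec}_n=\sup_{\bar M}\ \inf_{\mathsf A}\ \max_{M\in\mathcal M}\mathbb E^{M,\mathsf A}[\Gamma_M],$$

where $\mathsf A$ ranges over $n$-round algorithms. Let $T^{\rm s}(\varepsilon)$ and $T^{\rm f}(\varepsilon)$ be the least $n\ge1$ at which they are at most $\varepsilon$.

Plans are algorithms, and the survival loss is at most the risk. Hence $\mathrm{fdec}_n\le\min\{\mathrm{sdec}_n,\mathfrak R_n\}$.

For PAC goals only the average of the $p^t$ matters, so the minimax theorem gives a one-round formula:

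$$\mathrm{sdec}_n=\sup_{\bar M}\ \sup_{\mu\in\Delta(\mathcal M)}\ \inf_{p,s}\ \mathbb E_{M\sim\mu}\big[L_M(s)\,\mathbf 1\{n\,h_p(M,\bar M)\le1\}\big].$$

This is the game in (2) with the adversary moving first. The order of play matters here, because the learner gains by correlating its output with its exploration. For no-regret goals, a plan can also rule out a model before playing a policy that would be costly under it.

**Algorithm and theoretical guarantee.** For $\delta\in(0,1/2]$, set

$$\beta=\lceil\log(N/\delta)\rceil,\qquad B=32\beta,\qquad J=\begin{cases}\lceil\log_2(1/\delta)\rceil&\text{(PAC)},\\ \beta&\text{(no-regret)}.\end{cases}$$

The *median* $\bar M_\nu$ of $\nu\in\Delta(\mathcal M)$ is defined separately at each policy $\pi$. For $M\in\mathcal M$, let $r(M)$ be the least $r$ such that $\nu\{M':D_{\rm H}(M(\pi),M'(\pi))\le r\}>1/2$. Set $\bar M_\nu(\pi)=M_0(\pi)$ for a minimizer $M_0$ of $r$.

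> **Algorithm 1 (Survival E2D).** The input is an $n$-round algorithm $\mathsf A_{\bar M}$ for each reference $\bar M$.
>
> *Estimation.* Start with $\mu^1=\nu=\mathrm{Unif}(\mathcal M)$. After round $t$, set $\mu^{t+1}(M)\propto\mu^t(M)\sqrt{M(o^t|\pi^t)}$. If $\chi^2(\mu^{t+1}\|\nu)>1/4$, *switch* by setting $\nu=\mu^{t+1}$. The current reference is $\bar M_\nu$.
>
> *Runs.* A run executes $\mathsf A_{\bar M}$ for the current reference, with fresh randomness. It is abandoned if a switch occurs before its end, and is otherwise *complete*.
>
> *No-regret goals.* Perform runs until $T$ rounds are used. Play each requested distribution $B$ times, and pass only the first observation to $\mathsf A_{\bar M}$.
>
> *PAC goals.*
> 1. Perform $K=274\beta$ runs without repetition. For a complete run $k$, record its reference $\bar M_k$, its output $s_k$, and the average $q_k$ of its $n$ distributions. Put $\rho_k=\sqrt{n\,h_{q_k}}$.
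> 2. Draw $k_1,\dots,k_J$ independently and uniformly from $[K]$. For each complete $k_j$, play $q_{k_j}$ for $Bn$ further rounds. Let $\hat M\in\mathcal M$ maximize the likelihood of these new data.
> 3. Output $s_{k_j}$ for the first complete $k_j$ with $\rho_{k_j}(\hat M,\bar M_{k_j})\le3/4$. If there is none, output anything.

**Theorem 2 (Upper bound).** For every goal, every finite class and all $T\ge320\beta Jn$,

$$\mathfrak R_T\le2\,\mathrm{fdec}_n+4\delta\le2\,\mathrm{sdec}_n+4\delta.$$

Taking $\delta=\varepsilon/12$ gives the following replacement for (1).

**Corollary 3.** For every goal, every finite class and $\varepsilon\in(0,1]$,

$$T^{\rm f}(\varepsilon)\ \le\ T^\star(\varepsilon)\ \le\ 320\beta J\cdot T^{\rm f}(\varepsilon/3)\ \le\ 320\beta J\cdot T^{\rm s}(\varepsilon/3).$$

The first inequality is immediate. The content of the corollary is that one only has to control the loss of models that stay indistinguishable from a known reference. However, $\mathrm{fdec}_n$ is still an optimization over adaptive algorithms. We next show when feedback can be dropped.

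**Lower bound.** Let $\mathcal D$ be the set of point masses on $\Pi$ for PAC goals and affine no-regret goals. For other no-regret goals, let $\mathcal D=\Delta(\Pi)$. We write $dP/dQ$ for the density of the absolutely continuous part of $P$.

**Definition 4 (Regular observations).** Let $\lambda,\kappa\ge1$. The class is *$(\lambda,\kappa)$-regular* if for every $a\in\mathcal D$ and $Q\in\{M(a):M\in\mathcal M\}$ there is a function $m\ge0$, with $\mathbb E_Qm\le\kappa$, that has the following property. Every $P\in\{M(a):M\in\mathcal M\}$ with $h=D_{\rm H}^2(P,Q)\le1/\kappa$ satisfies

$$\mathbb E_Q\big[(dP/dQ)^{-\lambda}\,\mathbf 1\{mh\le1\}\big]\le e^{\kappa h}.\tag{3}$$

Informally, $m(z)$ is a number of repetitions of $a$ that would separate from $Q$ every model against which the observation $z$ is strong evidence. The condition places no restriction on how losses relate to observations.

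**Theorem 5 (Lower bound).** If the class is $(\lambda,\kappa)$-regular and $n\ge18\kappa T$, then

$$\mathfrak R_T\ge(\mathrm{sdec}_n/4)^{1+1/\lambda}.$$

With $\lambda=\log(e/\varepsilon)$, Theorem 5 and Corollary 3 give

$$\frac{T^{\rm s}(11\varepsilon)}{19\kappa}\ \le\ T^\star(\varepsilon)\ \le\ 320\beta J\cdot T^{\rm s}(\varepsilon/3).\tag{4}$$

**High-probability guarantees.** Let $T^\star(\varepsilon,\delta)$ be the least $T$ at which some algorithm has risk at most $\varepsilon$ with probability at least $1-\delta$ under every model. Let $T^{\rm s}(\varepsilon,\delta)$ be the least $n$ at which every reference has a plan with $\max_M\mathbb P(\Gamma_M>\varepsilon)\le\delta$. Under this criterion we need neither feedback nor regularity.

**Theorem 6.** For every goal and every finite class,

$$T^\star(\varepsilon,\delta)\ge\frac\delta2\,T^{\rm s}(\varepsilon,4\delta),\qquad T^\star(2\varepsilon,21\beta\delta)\le320\beta J\cdot T^{\rm s}(\varepsilon,\delta).$$

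For PAC goals, $(2\varepsilon,21\beta\delta)$ can be replaced by $(\varepsilon,6\delta)$.

No factor here depends on $\varepsilon$. The costs are a factor $1/\delta$ and a change in the failure probability. The PAC case is close to the quantile bounds of Chen et al. (2024). The no-regret case covers preference-based RL over any finite class.

### 3.1 Relationship with the offset and constrained DECs

**Proposition 7.** Suppose $\mathbb S$ and the losses are convex. For all $n\ge1$ and $\gamma>0$,

$$\tfrac12\,\mathrm{dec}_{202n\log(2n)}\ \le\ \mathrm{fdec}_n\ \le\ \mathrm{sdec}_n\ \le\ \mathrm{dec}_\gamma+6\gamma/n.$$

For PAC goals, also $\mathrm{sdec}_{4n}\le\mathrm{dec}^{\rm c}_n$.

Thus Corollary 3 implies the lower bound in (1) and the constrained PAC upper bound, up to constants. It implies the upper bound in (1) up to the logarithmic factor $J$. In the other direction, the differences are polynomial.

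**Proposition 8 (Separations).**

1. For all integers $c\ge1$ and $d\ge5c$, there is a PAC problem with noiseless binary observations and $\log N=O(c\log d)$ such that $T^\star(1/d)=1$ and $T^{\rm s}(1/d)\le2$, but $T^{\rm c}(c/d)>d/(16c)$.
2. There is a two-model no-regret problem on which Corollary 3 gives $\tilde O(1/\varepsilon)$ rounds, while the offset guarantee requires $\Omega(1/\varepsilon^2)$.
3. For infinitely many $T$, there is a two-model no-regret problem with $\sum_{t\le T}\mathrm{dec}^{\rm c}_t\le2$ and minimax regret $T\mathfrak R_T\ge\sqrt T/8$.

By part 1, the constrained DEC can be loose by the full factor $1/\varepsilon$ even without noise. By part 3, its direct no-regret analogue is not an upper bound for general goals.

## 4 Instantiation: regular observation models

**Proposition 9.** For every $\lambda\ge1$, each finite class below is $(\lambda,\kappa)$-regular.

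| Observation model | $\kappa$ | Goals |
|---|---|---|
| $M(\pi)=\mathcal N(f^M(\pi),\Sigma_\pi)$ with $\Sigma_\pi\succ0$, in any dimension | $8\lambda^2$ | PAC, affine no-regret |
| Each $M(\pi)$ has at most $d$ support points | $16\lambda^2d$ | PAC, affine no-regret |
| Trajectories of MDPs with $S$ states, $A$ actions and horizon $H$ | $32\lambda^2H^2S^2A$ | all |
| All likelihood ratios are at least $1/V$ | $4\lambda^2V^{\lambda+1}$ | all |

**Bandit-type feedback.** With Gaussian or binary observations, every PAC goal satisfies

$$\frac{T^{\rm s}(11\varepsilon)}{\log^2(e/\varepsilon)}\ \lesssim\ T^\star(\varepsilon)\ \lesssim\ T^{\rm s}(\varepsilon/3)\,\log\frac{eN}\varepsilon\,\log\frac e\varepsilon.$$

This is the precision previously available for observed rewards. The second row also covers regret in stochastic partial monitoring with $d$ signals.

**Tabular RL.** The third row applies to any finite subclass of MDPs, with binary rewards included in the state if desired. For reward-free learning, model estimation or equilibrium computation over such a class, the factor $1/\varepsilon$ in (1) becomes $H^2S^2A\log^3(e/\varepsilon)$.

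**Preference-based learning.** With known dynamics and comparison probabilities in $[1/V,1-1/V]$, the last row applies for any state space. Take $\lambda=\sqrt{\log(e/\varepsilon)}$. For fixed $V$, Theorem 5 then loses only a factor $\varepsilon^{-o(1)}$ in accuracy and in sample size.

## 5 Optimality among Hellinger-based bounds

**Theorem 10.** Fix a PAC goal or an affine no-regret goal, and any finite class $\mathcal M$. There is a Gaussian class $\mathcal M^{\rm g}=\{M^{\rm g}:M\in\mathcal M\}$ with the same losses such that, for all $p,M,M'$ and $\varepsilon\in(0,1]$,

$$\tfrac12h_p(M,M')\le h_p(M^{\rm g},M'^{\rm g})\le h_p(M,M'),\qquad T^\star_{\mathcal M^{\rm g}}(\varepsilon)\ge\frac{T^{\rm s}_{\mathcal M}(11\varepsilon)}{608\log^2(e/\varepsilon)}.$$

Call a sample complexity bound *Hellinger-based* if it holds for all classes, and changes by at most a constant factor when losses are fixed and pairwise distances are distorted by a factor of two. Every Hellinger-based upper bound is then $\Omega(T^{\rm s}(11\varepsilon)/\log^2(e/\varepsilon))$ on every instance.

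**Example 11 (The factor $\kappa$ is needed).** This example is in the spirit of Foster, Foster, Golowich and Rakhlin (2023). There is one policy. For $j\in[d]$, model $M_j$ is uniform on $[d]\setminus\{j\}$, and its loss is the probability of outputting $j$.

Outputting the first observation has zero risk. However, all pairwise squared distances equal $2/(d-1)$. With reference $M_1$, every model survives up to $(d-1)/2$ rounds, so $T^{\rm s}(\varepsilon)>(d-1)/2$ for $\varepsilon<1/d$. The linear dependence on $d$ in Proposition 9 is therefore necessary, up to logarithms.

At $\varepsilon=1/(12d)$, Theorem 10 shows that the Gaussian counterpart of this class needs $\tilde\Omega(1/\varepsilon)$ rounds. Every Hellinger-based lower bound for it is $O(1)$.

## 6 Conclusion

The survival DEC removes the factor $1/\varepsilon$ from (1). The feedback version does so for every goal and finite class. The explicit version does so under regular observations, and for arbitrary observations in the high-probability form of Theorem 6.

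We have not removed the estimation cost $\log|\mathcal M|$, and for no-regret goals our bound pays it twice. We do not know whether another explicit coefficient can pay it only once. We also make no claim of computational efficiency.

## A Technical tools

We use Ville's inequality for nonnegative supermartingales and four standard facts.

**(F1) Minimax theorem.** For finitely many bounded convex functions $f_M$ on a convex set, $\inf_x\max_Mf_M(x)=\max_\mu\inf_x\mathbb E_{M\sim\mu}f_M(x)$.

**(F2)** For $Y\in[0,1]$, we have $\sqrt{\mathbb E_QY}\le\sqrt{\mathbb E_PY}+D_{\rm H}(P,Q)$. This is the triangle inequality in $L^2$.

**(F3)** $\mathbb E_{X\sim Q}D_{\rm H}^2(P_{Y|X},Q_{Y|X})\le2D_{\rm H}^2(P_{XY},Q_{XY})$ (Chen, Mei and Bai, Appendix B.3).

**(F4)** For an $n$-round algorithm and any models $M,\bar M$, the transcript laws satisfy

$$D_{\rm H}^2(\mathbb P^M,\mathbb P^{\bar M})\le100\log(2n)\,\mathbb E^{\bar M}I_n(M).$$

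This is Lemma A.13 of Foster et al. (2021), in the form stated by Chen, Mei and Bai in their Appendix E.2. We use it only for Proposition 7.

## B Proofs for Section 3

### B.1 Estimation with few switches

**Lemma 12.** Let $\bar M^t$ be the reference in force in round $t$. However the $p^t$ are chosen, there is an event $\mathcal E$ of probability at least $1-2\delta$ on which at most $9\beta$ switches occur and

$$\sum_th_{p^t}(M^\star,\bar M^t)\le32\beta.$$

*Proof.* Let $\ell_t^M=M(o^t|\pi^t)/M^\star(o^t|\pi^t)$ and $Z_t=\frac1N\sum_M\prod_{i\le t}\sqrt{\ell_i^M}$. Then $Z_0=1$, and the term of $M^\star$ gives $Z_t\ge1/N$.

*Estimation error.* Put $x_t=\mathbb E_{M\sim\mu^t}h_{p^t}(M^\star,M)$. Given the past and $p^t$, the ratio $Z_t/Z_{t-1}$ has mean $1-x_t/2$. Hence $Z_t\exp(\frac12\sum_{i\le t}x_i)$ is a supermartingale. By Ville's inequality, $\sum_tx_t\le2\beta$ with probability at least $1-\delta$.

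Fix $\pi$ and use the notation from the definition of the median. Two sets of $\nu$-mass above $1/2$ intersect, so

$$D_{\rm H}(M^\star(\pi),\bar M_\nu(\pi))\le r(M^\star)+r(M_0)\le2r(M^\star).$$

The models at distance at least $r(M^\star)$ from $M^\star$ have $\nu$-mass at least $1/2$. While $\nu$ is in force, $D_{\rm TV}(\mu^t,\nu)\le\frac12\sqrt{\chi^2(\mu^t\|\nu)}\le1/4$. These models therefore have $\mu^t$-mass at least $1/4$. Averaging over $\pi\sim p^t$ gives $h_{p^t}(M^\star,\bar M^t)\le16x_t$, which proves the error bound.

*Number of switches.* For round $t$, let $\tau<t$ be the last round after which a switch occurred, or $0$ if there is none. Then $\nu=\mu^{\tau+1}$. Define $X_0=1$ and

$$X_t=X_\tau\sum_M\nu(M)\prod_{\tau<i\le t}\ell_i^M.$$

This is a nonnegative supermartingale, so $\sup_tX_t\le1/\delta$ with probability at least $1-\delta$. Since $\mu^{t+1}(M)=\nu(M)\,(Z_\tau/Z_t)\prod_{\tau<i\le t}\sqrt{\ell_i^M}$, we have

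$$X_t/X_\tau=\big(1+\chi^2(\mu^{t+1}\|\nu)\big)(Z_t/Z_\tau)^2.$$

At the $k$-th switch, it follows that $X_t\ge(5/4)^kZ_t^2\ge(5/4)^k/N^2$. Thus $k\le2\beta/\log(5/4)\le9\beta$. ∎

### B.2 Proof of Theorem 2

Fix $v>\mathrm{fdec}_n$. For each of the finitely many possible medians $\bar M$, choose $\mathsf A_{\bar M}$ with expected survival loss at most $v$ under every model.

For the analysis, continue each interrupted run to its end using fictitious draws from $M^\star$. Let $\Gamma^k$ be the survival loss of $M^\star$ in run $k$, and set $\Gamma^k=0$ if that run never starts. Given the history at the start of a run, the observations passed to $\mathsf A_{\bar M}$ have exactly the law of an interaction with $M^\star$. Hence $\mathbb E\Gamma^k\le v$.

**No-regret goals.** Work on $\mathcal E$. If a run reaches its $i$-th distribution, each earlier one was played $B$ times under that run's reference. Lemma 12 gives $B\,I_{i-1}(M^\star)\le32\beta=B$, so $M^\star$ has survived $i-1$ steps. The loss actually incurred in run $k$ is therefore at most $Bn\Gamma^k$.

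Every run but the last either ends in a switch or lasts $Bn$ rounds. So there are at most $K'=9\beta+\lceil T/(Bn)\rceil$ runs, and $K'Bn\le320\beta^2n+T\le2T$. The expected risk is at most

$$\frac{Bn}T\sum_{k\le K'}\mathbb E\Gamma^k+\mathbb P(\mathcal E^c)\le2v+2\delta.$$

**PAC goals.** The algorithm uses at most $Kn+JBn\le306\beta Jn$ rounds. For a complete run $k$, the function $\rho_k$ is a pseudometric, and $\rho_k(M^\star,\bar M_k)^2$ equals that run's $I_n(M^\star)$.

Call $k$ *good* if it is complete and $\rho_k(M^\star,\bar M_k)\le1/2$. On $\mathcal E$, at most $9\beta$ runs are incomplete and at most $128\beta$ complete runs are not good. So at least half of the runs are good. Given such a first stage, some $k_j$ is good except with probability $2^{-J}\le\delta$.

Now condition on the first stage and on the indices. Suppose $\rho_{k_j}(M,M^\star)>1/4$ for some complete $k_j$. On the validation data, the square root of the likelihood ratio of $M$ to $M^\star$ has mean at most

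$$\Big(1-\frac1{32n}\Big)^{Bn}\le e^{-\beta}\le\delta/N.$$

By Markov's inequality and a union bound, $\rho_{k_j}(\hat M,M^\star)\le1/4$ for all complete $k_j$, except with probability $\delta$.

The failure events have total probability at most $4\delta$. Outside them, every good $k_j$ passes the test, and every passing $k_j$ has $\rho_{k_j}(M^\star,\bar M_{k_j})\le1$. The loss of the output is then at most

$$\mathbf 1_{\mathcal E}\sum_{j\le J}\mathbf 1\{\text{none of }k_1,\dots,k_{j-1}\text{ is good}\}\,\Gamma^{k_j}.$$

The indices are independent of the runs, so this has mean at most $\sum_j2^{-(j-1)}\cdot\frac1K\sum_k\mathbb E\Gamma^k\le2v$.

In both cases, let $v\downarrow\mathrm{fdec}_n$. ∎

### B.3 Proof of Theorem 5

Fix a reference $\bar M$ and a $T$-round algorithm with worst-case expected risk $R$. We may assume its choices $a^t$ lie in $\mathcal D$. Indeed, for PAC and affine goals it can sample $\pi^t$ itself without changing its expected risk. Put $\theta=\lambda/(1+\lambda)\ge1/2$. It suffices to construct a plan with $\max_M\mathbb E\Gamma_M\le4R^\theta$.

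**Step 1: a ghost run.** For $a\in\mathcal D$, let $Q_a$ be a member of $\{M(a):M\in\mathcal M\}$ nearest to $\bar M(a)$. Let $m_a$ be its function from Definition 4. Run the algorithm on simulated observations $z^t\sim Q_{a^t}$, and write $\mathbb E$ for expectation over this run. Put $w_t=m_{a^t}(z^t)+\kappa$. Its conditional mean given the past and $a^t$ is at most $2\kappa$.

Fix $M\in\mathcal M$ and define

$$h_t=D_{\rm H}^2(M(a^t),Q_{a^t}),\qquad \Lambda_t=\prod_{i\le t}\frac{dM(a^i)}{dQ_{a^i}}(z^i),\qquad E_t=\Big\{\sum_{i\le t}w_ih_i\le1\Big\}.$$

The triangle inequality and the choice of $Q_a$ give $h_t\le4h_{a^t}(M,\bar M)$.

**Step 2: change of measure.** By (3), the process

$$\Lambda_t^{-\lambda}\prod_{i\le t}e^{-\kappa h_i}\,\mathbf 1\{m_{a^i}(z^i)h_i\le1,\ \kappa h_i\le1\}$$

is a supermartingale started at $1$, with the convention $\infty\cdot0=0$. On $E_t$, all its indicators equal one and $\kappa\sum_{i\le t}h_i\le1$. Hence $\mathbb E[\Lambda_t^{-\lambda}\mathbf 1_{E_t}]\le e$. In particular, $\Lambda_t>0$ almost surely on $E_t$.

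Let $Y\in[0,1]$ depend on the algorithm's seed and on $z^1,\dots,z^t$. Then $\mathbb E[Y\Lambda_t]\le\mathbb E^MY$. Since $\theta=\lambda(1-\theta)$, Hölder's inequality gives

$$\mathbb E[Y\mathbf 1_{E_t}]\le\big(\mathbb E[Y\Lambda_t]\big)^\theta\big(\mathbb E[\Lambda_t^{-\lambda}\mathbf 1_{E_t}]\big)^{1-\theta}\le\sqrt e\,(\mathbb E^MY)^\theta.\tag{5}$$

**Step 3: repetition.** For a number $b\ge4$, form a list whose $t$-th block consists of $k_t=\lceil bw_t\rceil$ copies of $a^t$. The list uses only simulated data, and its law does not depend on $M$. If $M$ survives the first $t$ blocks, then

$$\sum_{i\le t}w_ih_i\le\sum_{i\le t}k_i\,h_{a^i}(M,\bar M)\le1,$$

so $E_t$ holds.

*PAC goals.* Take $b=4$. The expected length of the list is at most $9\kappa T\le n/2$, so its length is at most $n$ with probability at least $1/2$. Condition on this event, pad the list to length $n$, and attach the ghost run's output $s$. By (5), this plan has expected survival loss at most

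$$2\,\mathbb E[L_M(s)\mathbf 1_{E_T}]\le2\sqrt e\,R^\theta\le4R^\theta.$$

*No-regret goals.* Take $b=n/(\kappa T)\ge18$. Then $k_t\ge n/T$, so we can truncate the list to length $n$. Given the past and $a^t$, the mean of $k_t$ is at most $2n/T+1\le2.1n/T$. An entry of block $t$ is charged only on $E_{t-1}$. Apply (5) at time $t-1$ with $Y=L_M(a^t)$, and then use concavity:

$$\mathbb E\Gamma_M\le\frac1n\sum_{t\le T}\mathbb E\big[k_tL_M(a^t)\mathbf 1_{E_{t-1}}\big]\le\frac{2.1\sqrt e}T\sum_{t\le T}\big(\mathbb E^ML_M(a^t)\big)^\theta\le4R^\theta.$$

This proves the theorem. For (4), take $T=T^\star(\varepsilon)$ and $n=\lceil18\kappa T\rceil\le19\kappa T$. When $\lambda=\log(e/\varepsilon)$, we have $4\varepsilon^\theta\le4e\varepsilon\le11\varepsilon$. ∎

### B.4 Proof of Theorem 6

**Lower bound.** Take an algorithm attaining $T=T^\star(\varepsilon,\delta)$ and simulate it on $\bar M$. Form a plan by repeating each $p^t$ exactly $\lceil1/\delta\rceil\le2/\delta$ times.

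Fix $M$, and compute $I_t(M)$ along the original, unrepeated sequence. The plan's survival loss is at most

$$Y=L_M(s)\mathbf 1\{I_T(M)\le\delta\}\quad\text{or}\quad Y=\frac1T\sum_tL_M(p^t)\mathbf 1\{I_{t-1}(M)\le\delta\},$$

according to the type of goal. Stop the transcript as soon as a choice $p^t$ makes $I_t(M)>\delta$, before its observation is drawn. Then $Y$ is a function of the stopped transcript and is at most the risk.

Let $P,Q$ be the laws of the stopped transcript under $M,\bar M$. Let $W$ be the product of $1-h_{p^t}(M,\bar M)/2$ over its observed rounds. Integrating one round at a time gives $\int W^{-1}\sqrt{dP\,dQ}=1$. Since $W\ge1-\delta/2$, we obtain $D_{\rm H}^2(P,Q)\le\delta$. Now $P(Y>\varepsilon)\le\delta$, so (F2) gives $Q(Y>\varepsilon)\le4\delta$.

**Upper bound.** Run Algorithm 1 with the plans that attain $n=T^{\rm s}(\varepsilon,\delta)$. For PAC goals, apply Section B.2 to the loss $\mathbf 1\{L_M>\varepsilon\}$ with $v=\delta$.

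For no-regret goals, take $T=320\beta^2n$, so that $K'=19\beta$. Except with probability $(19\beta+2)\delta\le21\beta\delta$, the event $\mathcal E$ holds and $\Gamma^k\le\varepsilon$ for all $k\le K'$. The risk is then at most $K'Bn\varepsilon/T\le2\varepsilon$. ∎

### B.5 Proof of Proposition 7

**First inequality.** We follow the lower bound of Chen, Mei and Bai. Given $\mu$, let $\bar M$ be the mixture of the models under $\mu$, and fix an $n$-round algorithm. Its risk, measured by $L_M$, is at most $\Gamma_M+I_n(M)$. By (F2) and (F4), the mean of this risk under $\bar M$ is at most

$$2\,\mathbb E^M\Gamma_M+202\log(2n)\,\mathbb E^{\bar M}I_n(M).$$

Let $p=\mathbb E^{\bar M}[\frac1n\sum_tp^t]$. Let $s$ be the mean output under $\bar M$, or $s=p$ for no-regret goals. By convexity, $L_M(s)$ is at most the displayed quantity, and $\mathbb E^{\bar M}I_n(M)\le n\,\mathbb E_{M'\sim\mu}h_p(M,M')$. Optimizing over the algorithm proves the inequality.

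**Last inequality.** Fix $\bar M$. Since $h_p$ is a squared Hilbert distance, $\mathbb E_{M,M'\sim\mu}h_p(M,M')\le2\,\mathbb E_{M\sim\mu}h_p(M,\bar M)$. With (F1), this gives

$$\inf_{p,s}\max_M\big\{L_M(s)-2\gamma h_p(M,\bar M)\big\}\le\mathrm{dec}_\gamma.$$

Use the constant plan given by a near-minimizer, and write $h=h_p(M,\bar M)\le2$. For PAC goals, $M$ is charged only if $h\le1/n$. For no-regret goals, it is charged in at most $1+1/h$ rounds. As $\mathrm{dec}_\gamma\ge0$, the survival loss exceeds $\mathrm{dec}_\gamma$ by at most $2\gamma(1+h)/n\le6\gamma/n$, plus an arbitrarily small slack.

**Constrained DEC.** The reduction to mixtures follows Foster, Golowich and Han. Fix $\bar M$. If some $p$ has $4n\,h_p(M,\bar M)>1$ for all $M$, the constant plan $p$ has survival loss zero.

Otherwise, (F1) and convexity give $\tilde M\in\mathrm{co}(\mathcal M)$ with $4n\,h_p(\tilde M,\bar M)\le1$ for all $p$. By the triangle inequality, $4n\,h_p(M,\bar M)\le1$ then implies $n\,h_p(M,\tilde M)\le1$. Use a pair $(p,s)$ that is nearly optimal for $\tilde M$ in (2). ∎

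### B.6 Proof of Proposition 8

All losses below are extended affinely to distributions.

**Part 1.** The policies are $[d]$ and the decisions are $\{0,\dots,d\}$. There are two kinds of models, and all unspecified losses are zero.

- For $j\in[d]$, model $F_j$ always returns $0$. It has loss $1$ on decisions $0$ and $j$.
- For nonempty $U\subseteq[d]$ with $|U|\le4c+1$, model $G_U$ returns $\mathbf 1\{\pi\in U\}$. It has loss $1$ on the decisions in $U$.

Play a uniform $k$, then output $k$ if the answer is $0$ and output $0$ otherwise. This has risk at most $1/d$, so $T^\star(1/d)=1$.

Next fix $\bar M$. If some policy returns $1$ with probability at least $1/2$ under $\bar M$, plan to play it twice and output $0$. No $F_j$ survives, because $2(2-\sqrt2)>1$. Otherwise, plan to play a uniform $k$ twice and output $k$. No $G_U$ with $k\in U$ survives. Thus $\mathrm{sdec}_2\le1/d$.

Finally let $\varepsilon=c/d\le1/5$ and $n\le1/(16\varepsilon)$, and take $\bar M=F_1$ in (2). The infimum is attained, since only finitely many sets of models can be charged. Suppose $(p,s)$ has value at most $\varepsilon$. The models $F_j$ force $s_0+s_j\le\varepsilon$ for every $j$.

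The set $\{k\in[d]:s_k\ge1/(4d),\ p_k\le4s_k\}$ has $s$-mass at least $1-\varepsilon-\frac14-\frac14>\varepsilon$. Collect its elements until their mass first exceeds $\varepsilon$. The resulting set $U$ has $|U|\le4c+1$ and $s(U)\le2\varepsilon$. Hence $h_p(G_U,\bar M)=2p(U)\le16\varepsilon\le1/n$, while $L_{G_U}(s)>\varepsilon$. This is a contradiction.

For the remaining parts, take models $M_1,M_2$ and policies $0,1,2$. Policy $i\in\{1,2\}$ has loss $\mathbf 1\{M\ne M_i\}$.

**Part 2.** Policy $0$ has loss $1$ and reveals the model. The other policies return a blank. Clearly $\mathfrak R_T\le1/T$. Observations are deterministic, so (4) and Proposition 9 give $T^{\rm s}(\varepsilon)=\tilde O(1/\varepsilon)$.

With $\mu$ concentrated on $M_1$, the offset objective is $\max\{p_0+p_2,\ 1-p_2-2\gamma p_0\}\ge1/(2+2\gamma)$. So $\mathrm{dec}_\gamma+\gamma/T\le\varepsilon$ requires $T=\Omega(1/\varepsilon^2)$.

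**Part 3.** Let $\eta=1/(2k)$ and $T=4k^2$ for an integer $k\ge1$. Policy $0$ has loss $\eta$ and returns a blank. The other policies reveal the model with probability $\eta$ and otherwise return a blank.

Policy $0$ shows that $\mathrm{dec}^{\rm c}_t\le\eta$. Any mixture gives weight at least $1/2$ to some $M_i$. Under policy $i$, the other model is then at squared distance at least $\eta/2$ from the mixture. So $\mathrm{dec}^{\rm c}_t=0$ for $t>2/\eta$, and the sum is at most $2$.

Now draw the model uniformly, and draw the revealing coins in advance. With probability $(1-\eta)^k\ge1/2$, the first $k$ coins give blanks. On this event, the learner's choices are independent of the model through its $k$-th play of a policy in $\{1,2\}$. Either it makes $k$ such plays, at an average cost of $1/2$ each, or it pays at least $(T-k)\eta\ge k$ for policy $0$. Its expected regret is at least $k/4=\sqrt T/8$. ∎

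## C Proofs for Section 4

We prove Proposition 9. Fix $P,Q,h$ as in Definition 4. Put $\ell=dP/dQ$ and $u=\sqrt\ell-1$. Then $\mathbb E_Qu=-h/2$ and $\mathbb E_Qu^2\le h$.

**Gaussian observations.** Take $m=0$, and let $\Delta$ be the Mahalanobis distance between the means. For $h\le1$, we have $\Delta^2/8=-\log(1-h/2)\le h$. Hence $\mathbb E_Q\ell^{-\lambda}=e^{\lambda(\lambda+1)\Delta^2/2}\le e^{8\lambda^2h}$.

**A common estimate.** Let $u_0\in[0,1)$ and $C=(1-u_0)^{-2\lambda-2}\ge1$. For $u\ge-u_0$, Taylor's theorem gives

$$(1+u)^{-2\lambda}\le1-2\lambda u+3C\lambda^2u^2.$$

The right side is nonnegative for every real $u$. Therefore

$$\mathbb E_Q\big[\ell^{-\lambda}\mathbf 1\{u\ge-u_0\}\big]\le1+4C\lambda^2h.\tag{6}$$

**Bounded likelihood ratios.** Take $m=0$ and $(1-u_0)^2=1/V$ in (6), so that $C=V^{\lambda+1}$.

For the other two rows, write $u_-=\max\{-u,0\}$. We will find a function $g$, not depending on $P$, with $u_-^2\le gh$. Set $m=16\lambda^2g$. Then $mh\le1$ implies $u\ge-1/(4\lambda)$. For $u_0=1/(4\lambda)$, we have $C\le(4/3)^4<4$. By (6), any $\kappa\ge16\lambda^2\max\{1,\mathbb E_Qg\}$ suffices.

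**Finite support.** Since $Q(z)u(z)^2\le h$, take $g(z)=1/Q(z)$. Its mean is at most $d$.

**Tabular MDPs.** Let $x_1$ be the initial state. For $2\le j\le H$, let $x_j$ be the triple of state, action and next state that leads to step $j$. Let $Q_j$ be the law of $x_j$ under $Q$.

The policy's probabilities cancel in the likelihood ratio, so $\ell=\prod_j\ell_j(x_j)$, where $\ell_j$ is the ratio of the corresponding initial or transition probabilities. By (F3) and data processing, $\mathbb E_Q(1-\sqrt{\ell_j})^2\le2h$. Hence $(1-\sqrt{\ell_j(x_j)})^2\le2h/Q_j(x_j)$.

Also $u_-\le\sum_j(1-\sqrt{\ell_j})_+$. By Cauchy–Schwarz, we may take $g=2H\sum_j1/Q_j(x_j)$. Its mean is at most $2H^2S^2A$. ∎

## D Proofs for Section 5

We prove Theorem 10. For each $\pi$, embed the square-root densities of the $M(\pi)$ isometrically as vectors $v_M(\pi)\in\mathbb R^N$. Set $M^{\rm g}(\pi)=\mathcal N(2v_M(\pi),I)$. A squared distance $h\in[0,2]$ becomes $2(1-e^{-h/2})\in[h/2,h]$, which proves the first claim.

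Given a reference $\bar M$, choose for each $\pi$ a model $M_\pi\in\mathcal M$ with $M_\pi(\pi)$ nearest to $\bar M(\pi)$. Put $\bar M^{\rm g}(\pi)=M_\pi^{\rm g}(\pi)$. The triangle inequality gives $h_p(M^{\rm g},\bar M^{\rm g})\le4h_p(M,\bar M)$ for all $p$ and $M$.

Take any plan for $\bar M^{\rm g}$ and repeat each entry four times. If $M$ survives $t$ blocks of the new plan, then $M^{\rm g}$ survives $t$ rounds of the original one. Hence $\mathrm{sdec}_{4n}(\mathcal M)\le\mathrm{sdec}_n(\mathcal M^{\rm g})$. Applying (4) to $\mathcal M^{\rm g}$ with $\kappa=8\log^2(e/\varepsilon)$ yields

$$T^{\rm s}_{\mathcal M}(11\varepsilon)\le4\,T^{\rm s}_{\mathcal M^{\rm g}}(11\varepsilon)\le608\log^2(e/\varepsilon)\,T^\star_{\mathcal M^{\rm g}}(\varepsilon).\qquad∎$$
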